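# The Worst-Case Variance of Difference-Based Estimators in Heteroscedastic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the errors in a nonparametric regression have variances $c_i\sigma^2$ with known weights $c_i$, and that after standardization they are i.i.d. with kurtosis $\gamma_4>1$. We estimate $\sigma^2$ by the best unbiased linear combination of squared differences over a prescribed graph of pairs, and ask how large the weights can make its variance when the mean is constant. For every graph, the answer is given by a quadratic program. For $\gamma_4\ge3$ it is exactly $(\gamma_4-1)\sigma^4/(n-\alpha)$, where $\alpha$ is the independence number, and one nonnegative estimator meets this bound without knowing $\gamma_4$. For lags up to $m$ and $\gamma_4\ge 3$, the Hall–Kay–Titterington constant $\gamma_4-1+1/m$ thus becomes $(\gamma_4-1)(1+1/m)$. We also find the constant exactly for $1+\sqrt2\le\gamma_4<3$ and for $\gamma_4=2$. In the last case no periodic pattern of weights is least favorable unless $m$ is a perfect square.

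## 1. Introduction

We study observations of the form

$$y_i=f(x_i)+\sigma\sqrt{c_i}\,z_i,\qquad i=1,\dots,n.\tag{1}$$

The design points $x_i$ are fixed, the mean function $f$ is unknown, and the weights $c_i>0$ are known. The $z_i$ are i.i.d. with mean zero, variance one and fourth moment $\gamma_4\in(1,\infty)$. The target is $\sigma^2$. For example, if $y_i$ is the average of $r_i$ normal replicates, then $c_i=1/r_i$.

For equal weights, the difference-based methods of Rice [1] and Gasser et al. [2] estimate $\sigma^2$ without estimating $f$. Hall, Kay and Titterington [3] found the best estimator of order $m$ in one dimension. Its variance is asymptotic to

$$\frac{\sigma^4}{n}\Big(\gamma_4-1+\frac1m\Big).\tag{2}$$

Later work includes estimators on lattices [4, 5], weighted sums of squared differences [6], the least squares estimator of Tong and Wang [7], and the unified framework of Dai et al. [8].

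Zhou, Cheng and Tong [9] adapted the least squares estimator to known unequal weights. They combine squared differences at lags $1,\dots,m$ so that the result is unbiased for linear $f$. Under the normalization $\sum c_i=n$, and with $m\to\infty$, their asymptotic variance is $\delta(\gamma_4-1)\sigma^4/n$ with $\delta=\sum c_i^2/n$. The factor $\delta$ can be arbitrarily large, and their simulations show that performance also depends on where the unusual weights sit. Zhou et al. [10] extended the construction of [3] to heteroscedastic errors and derived mean squared errors. To our knowledge, no counterpart of (2) is known that is sharp over all weights.

This leads to the following question. *If the pairs to be differenced are prescribed, but their coefficients may be fitted to the weights, how much harm can the weights do, and which weights do the most?*

We answer it for an arbitrary graph of pairs, using the criterion behind (2), namely the variance at a constant mean. The harm is bounded however unequal the weights are. For normal errors, the worst weights remove exactly as many degrees of freedom as the independence number of the graph. They do so through a few very precise observations, no two of which may be differenced. For lags up to $m$ and lighter tails, these precise observations can gather into clusters, and the worst-case constant acquires a term in $\sqrt m$.

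The optimization at fixed weights is a constrained version of Rao's minimum variance quadratic estimation [11]. The combinatorial input is the theorem of Motzkin and Straus [12], and we use a support argument of the kind employed by Bomze [13]. A related bound by the independence number occurs in online learning [14], and our clustered configurations resemble those of penetrable spheres [15]. Bai et al. [16] study variance estimators built on graphs for stratified experiments, under a worst-case bias criterion.

Section 2 defines the estimators, and Section 3 states the results. Section 4 gives numerical values, Section 5 lists what remains open, and Section 6 contains the proofs.

## 2. Methodology

Write $\kappa=\gamma_4-1$ and $f_i=f(x_i)$. Let $G$ be a simple graph on $\{1,\dots,n\}$ with nonempty edge set $E$. Sums over $E$ count each edge once. We consider statistics

$$\sum_{ij\in E}a_{ij}(y_i-y_j)^2,\tag{3}$$

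whose real coefficients may depend on $c=(c_1,\dots,c_n)$ and on $\gamma_4$. These are exactly the quadratic forms $\mathbf y'D\mathbf y$ with $D$ symmetric, $D\mathbf 1=0$, and $D_{ij}=0$ for distinct nonadjacent $i,j$.

The main example is the graph $G_{n,m}$ that joins $i$ and $j$ when $0<|i-j|\le m$. For this graph, (3) includes the order-$m$ estimators of [3] and the least squares estimators of [7, 9].

Put $h_i=c_i\sum_{j:\,ij\in E}a_{ij}$. When $f$ is constant, (3) equals

$$\sigma^2\Big(\sum_i h_iz_i^2-2\sum_Ea_{ij}\sqrt{c_ic_j}\,z_iz_j\Big).$$

The terms are uncorrelated, so the mean is $\sigma^2T(a)$ and the variance is $\sigma^4W(a)$, where

$$T(a)=\sum_ih_i=\sum_Ea_{ij}(c_i+c_j),\qquad W(a)=\kappa\sum_ih_i^2+4\sum_Ea_{ij}^2c_ic_j.\tag{4}$$

The best variance for given weights, and its worst case, are $\sigma^4$ times

$$v(G,c)=\min\{W(a):T(a)=1\},\qquad v^*(G)=\sup_c v(G,c).\tag{5}$$

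Rescaling $c$ does not change $v(G,c)$, so the normalization $\sum c_i=n$ plays no role in (5).

We now define the proposed estimator. Fix a working value $\kappa_0>0$, and write $t_+=\max(t,0)$. Let $u\in\mathbb R^n$ minimize

$$\Psi(u)=\frac1{\kappa_0}\sum_i\big\{(u_i)_+^2-2u_i\big\}+\sum_E\frac{(c_iu_i+c_ju_j)_+^2}{4c_ic_j}.\tag{6}$$

This function is convex and continuously differentiable. It tends to infinity with $\|u\|$, so a minimizer exists. Set

$$a_{ij}=\frac{(c_iu_i+c_ju_j)_+}{4c_ic_j},\qquad 
\widehat\sigma^2_{\kappa_0}=\frac{\sum_Ea_{ij}(y_i-y_j)^2}{\sum_Ea_{ij}(c_i+c_j)}.\tag{7}$$

The denominator is positive by Section 6.1, and the estimator is nonnegative. We write $\widehat\sigma_N^2$ for the choice $\kappa_0=2$, which corresponds to normal errors and requires no knowledge of $\gamma_4$.

## 3. Main Results

Define

$$F(u)=\frac1\kappa\sum_i(1-u_i)^2+\sum_Eu_iu_j,\qquad \Phi(G)=\min_{u\in[0,1]^n}F(u).\tag{8}$$

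Since $G$ has an edge, $\Phi(G)>0$.

**Theorem 1.** *For every $G$ and every $\gamma_4>1$,*

$$v^*(G)=1/\Phi(G).$$

*If $u$ minimizes $F$, the supremum in (5) is approached by $c_i=1/(u_i+\epsilon)$ as $\epsilon\downarrow0$. For every $c$ and constant $f$, the estimator $\widehat\sigma^2_\kappa$ is unbiased and has variance at most $\sigma^4/\Phi(G)$.*

Let $\alpha(G)$ be the largest size of an independent set, that is, a set of vertices containing no edge. Put $\tau(G)=n-\alpha(G)$.

**Theorem 2.** *(a) If $\gamma_4\ge3$, then*

$$v^*(G)=\frac{\gamma_4-1}{n-\alpha(G)}.\tag{9}$$

*(b) For every $\gamma_4>1$, every $c$ and constant $f$, the estimator $\widehat\sigma_N^2$ is unbiased and has variance at most $\max(\kappa,2)\,\sigma^4/\tau(G)$.*

*(c) If $G$ has maximum degree $\Delta$, then for every $R\ge1$ there are weights with $\max c_i/\min c_i\le R$ and*

$$v(G,c)\ge\frac{\kappa}{\tau(G)+\kappa\,\alpha(G)\Delta/(4R)}.$$

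*(d) If $G$ is regular and its adjacency matrix has least eigenvalue $-\lambda$, then $v(G,\mathbf 1)=v^*(G)$ if and only if $\kappa\lambda\le2$.*

Part (c) shows that finite ratios of weights come close to the worst case. For normal errors on $G_{n,m}$, a ratio $R$ already costs at least $(1-m/R)\alpha(G)$ degrees of freedom.

A simple competitor partitions the vertices into cliques and pools the weighted sample variances. It loses one degree of freedom per clique, which can be strictly worse than (9). On a cycle of length five with normal errors, it keeps at most two degrees of freedom, whereas $\widehat\sigma^2_N$ keeps at least three for all weights.

For lattice designs, (9) leads to sphere packing. Let $\rho_q$ be the maximal density of a packing of equal balls in $\mathbb R^q$.

**Corollary 3.** *Let $\gamma_4\ge3$, and let $G$ join the points of $\{1,\dots,N\}^q$ that are at Euclidean distance at most $r$. With $n=N^q$,*

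$$\lim_{r\to\infty}\lim_{N\to\infty}\frac{n\,v^*(G)-\kappa}{n\,v(G,\mathbf 1)-\kappa}=\kappa\,2^{q-1}\rho_q.$$

For normal errors, the worst weights therefore multiply the excess variance by $2$ on the line and by $2\pi/\sqrt3$ in the plane.

We next treat lags up to $m$ for all values of the kurtosis. Put

$$\eta=\frac{3-\gamma_4}{\gamma_4-1},\qquad \lambda_m=-\min_t\,2\sum_{k=1}^m\cos kt,$$

and, for $\gamma_4<3$,

$$\overline K_m=m-1+\min_{j=1,2,\dots}\Big(j+\frac{m\eta}{j}\Big).$$

**Theorem 4.** *For $m\ge1$ and $\gamma_4>1$, the limit $V_m=\lim_n n\,v^*(G_{n,m})$ exists and is at least $\kappa+1/m$. Write $V_m=\kappa+2/K_m$.*

*(a) If $\gamma_4\ge3$, then $V_m=\kappa(1+1/m)$.*

*(b) If $1+\sqrt2\le\gamma_4<3$, then $K_m=\overline K_m$.*

*(c) If $2\le\gamma_4<3$, then $m-1+2\sqrt{m\eta}\le K_m\le\overline K_m$. For every fixed $\gamma_4\in(1,3)$,*

$$K_m=m+2\sqrt{m\eta}+O(1)\quad\text{as }m\to\infty.$$

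*(d) If $\gamma_4=2$, then $K_m=m-1+2\sqrt m$. If in addition $m$ is not a perfect square, then for every $p$,*

$$\sup_{c\ \text{of period }p}\ \limsup_n\ n\,v(G_{n,m},c)<V_m.$$

*(e) $V_m$ equals the homoscedastic constant $\kappa+1/m$ if and only if $\kappa\lambda_m\le2$.*

The worst weights differ between these cases. In (a), every $(m+1)$th observation is very precise. In (b), runs of $j$ precise observations alternate with runs of $m$ imprecise ones, where $j$ attains the minimum in $\overline K_m$. In (d), the runs have the possibly irrational length $\sqrt m$, which is realized by intermediate precisions at their ends.

The estimators of [9] are also unbiased for linear trends, and we can quantify the worst-case cost of this requirement. For $x_i=i/n$, let $v_{\rm lin}(c)$ be the minimum in (5) for $G_{n,m}$, taken only over estimators that are unbiased for every linear $f$.

**Theorem 5.** *Let $\gamma_4\ge3$, $m\ge2$, $d=\lceil(m+1)/2\rceil$ and $n>2\lceil n/(m+1)\rceil$. Then*

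$$\frac{\kappa}{n-\lceil n/d\rceil}\le\sup_cv_{\rm lin}(c)\le\frac{\kappa}{n-2\lceil n/(m+1)\rceil}.$$

*If $m$ is odd and $m+1$ divides $n$, both bounds equal $\dfrac{\kappa}{n}\cdot\dfrac{m+1}{m-1}$.*

The next theorem controls the effect of a general mean function.

**Theorem 6.** *Let $\beta=\max_{ij\in E}(f_i-f_j)^2/(c_i+c_j)$, and let $\sigma^4s^2$ be the variance of $\widehat\sigma_N^2$ at a constant mean. For all $f$ and $c$, the bias of $\widehat\sigma_N^2$ lies in $[0,\beta]$, and*

$$\big\{\mathbb E(\widehat\sigma_N^2-\sigma^2)^2\big\}^{1/2}\le\sigma^2s+2\sigma\sqrt{2\beta/\tau(G)}+\beta.\tag{10}$$

*Fix $\sigma$ and the law of $z_1$, and let $G$, $c$ and $f$ vary with $n$. If $\liminf\tau(G)/n>0$ and $\sqrt n\,\beta\to0$, then*

$$\frac{\widehat\sigma_N^2-\sigma^2}{\sigma^2s}\xrightarrow{d}N(0,1).$$

On $G_{n,m}$, with $x_i=i/n$ and $f$ Lipschitz with constant $L$, we have $\beta\le L^2m^2/(2n^2\min c_i)$. No upper bound on the weights is needed.

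Finally, under normal errors the restriction to quadratic forms loses nothing among local estimating functions.

**Proposition 7.** *Let the errors be normal and $f$ constant, and let $\dot\ell$ be the score for $\sigma^2$. Let $H=\sum_BH_B$, where $B$ ranges over the cliques of $G$ and each $H_B$ is a centered, square-integrable function of the differences $y_i-y_j$ with $i,j\in B$. If $\operatorname{cov}(H,\dot\ell)\ne0$, then the sandwich variance satisfies*

$$\frac{\operatorname{var}(H)}{\operatorname{cov}(H,\dot\ell)^2}\ge\sigma^4v(G,c).$$

## 4. Numerical Comparisons

The numbers in this section are computed from the theorems and involve no new simulation.

**Table 1.** The worst-case constant $V_m$, with the equal-weight constant $\kappa+1/m$ in parentheses.

| $\gamma_4$ | $m=1$ | $m=2$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| 2 | 2 (2) | 1.522 (1.5) | 1.236 (1.2) | 1.131 (1.1) |
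| 2.5 | 3 (2.5) | 2.25 (2) | 1.8 (1.7) | 1.658 (1.6) |
| 3 | 4 (3) | 3 (2.5) | 2.4 (2.2) | 2.2 (2.1) |
| 6 | 10 (6) | 7.5 (5.5) | 6 (5.2) | 5.5 (5.1) |

One setting in [9, Table 1] has normal errors, $n=500$, $\sigma=2$ and $f(x)=5\sin\pi x$, with one weight 200 times the others. The mean squared error reported there for the intercept estimator is $47.85$ times $2\sigma^4/n$.

Take $m=7$ in this setting. Then $\tau(G_{n,m})=437$ and $\beta<0.034$. By Theorem 2(b) and (10), the corresponding ratio for $\widehat\sigma_N^2$ is below $2$, wherever the large weight is placed.

## 5. Conclusion

For any prescribed set of pairs, the worst case over known weights is given by the quadratic program (8). When $\gamma_4\ge3$, it depends on the graph only through $n$ and the independence number. These are statements about estimators of the form (3), and about local estimating functions under normality. They are not lower bounds for all estimators of $\sigma^2$.

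Three questions remain open:

- We have only bounds for $V_m$ when $2<\gamma_4<1+\sqrt2$, and when $1+2/\lambda_m<\gamma_4<2$.
- Theorem 5 leaves a gap for even $m$.
- We do not know the exact worst case under a prescribed bound on $\max c_i/\min c_i$.

## 6. Proofs

We begin with two published results and three further lemmas.

**Lemma 8** (Motzkin and Straus [12]). *For $u\in[0,\infty)^n$,*

$$\sum_iu_i^2+2\sum_Eu_iu_j\ge\Big(\sum_iu_i\Big)^2\Big/\alpha(G).$$

**Lemma 9** ([17]; see also [9, Lemma 7]). *Let $z_i$ be as in (1). Let $A_n$ be real symmetric matrices whose ratio of spectral norm to Frobenius norm tends to zero. Then $\mathbf z'A_n\mathbf z$, centered and divided by its standard deviation, converges in law to $N(0,1)$.*

**Lemma 10.** *If $G$ has maximum degree $\Delta$, then*

$$\frac\kappa n+\frac1{|E|}\le v(G,\mathbf 1)\le\frac{\kappa\Delta}{2|E|}+\frac1{|E|}.$$

*Proof.* The constraint $T(a)=1$ says that $\sum h_i=1$ and $\sum a_{ij}=1/2$. Applying the Cauchy–Schwarz inequality to each sum in $W(a)$ gives the lower bound. For the upper bound, take $a_{ij}=1/(2|E|)$, so that $\sum h_i^2\le\max h_i\le\Delta/(2|E|)$. ∎

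Put $\theta=2/\kappa=1+\eta$, and define

$$M(u)=\sum_iu_i,\qquad Q(u)=\theta\sum_iu_i^2+2\sum_Eu_iu_j,\qquad g(G)=\max_{u\ge0,\,u\ne0}\frac{M(u)^2}{Q(u)}.$$

**Lemma 11.** *We have $2\Phi(G)=\theta n-\theta^2g(G)$. Some minimizer of $F$ has a support $S$ such that $Q$ is positive definite on $\mathbb R^S$. If $\kappa$ is rational, then so is $\Phi(G)$.*

*Proof.* Truncating coordinates at $1$ does not increase $F$, so $\Phi$ is also the minimum over $u\ge0$. Since $2F=\theta n-2\theta M+Q$, optimizing along rays gives the formula.

Choose a minimizer over $u\ge0$ with minimal support $S$. The gradient of $F$ vanishes on $S$, and $Q$ is positive semidefinite on $\mathbb R^S$. Along a null vector $F$ would be constant, and moving in one of the two directions would shrink the support. Hence $Q$ is positive definite on $\mathbb R^S$.

The equations of stationarity on $S$ therefore form a nonsingular linear system. Its coefficients are rational when $\kappa$ is, which proves the last claim. ∎

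The next lemma is the main step for light tails. On $G_{n,m}$ we have

$$Q(u)=\eta\sum_iu_i^2+\sum_{|i-j|\le m}u_iu_j,\tag{11}$$

where the second sum runs over ordered pairs and includes $i=j$.

**Lemma 12.** *Let $\eta>0$, and define $k$ and $m_0$ in either of the following ways.*

*(i) If $\eta\le1$ and $m\ge2$, put $k=2$ and $m_0=m$.*

*(ii) If $m\ge\lceil\eta(1+\eta)\rceil$, put $k=\lceil\eta(1+\eta)\rceil$ and $m_0=m-k+1$.*

*Then*

$$g(G_{n,m})\le\frac{n+m}{(\sqrt{m_0}+\sqrt\eta)^2}.$$

*Proof.* In both cases $\eta(1+\eta)\le k\le m$. Put $b=\sqrt{\eta m_0}$. Fix $u\ge0$, and set $u_i=0$ for $i\le0$. Let $U_l(i)=u_i+\dots+u_{i-l+1}$, with $U_0(i)=0$. Define $e_i=0$ for $i\le0$, and

$$e_i=\eta(1-u_i)^2+u_i^2+2u_iU_m(i-1)-2bu_i\qquad(1\le i\le n).$$

By (11),

$$\sum_{i=1}^ne_i=\eta n-2(\eta+b)M(u)+Q(u).\tag{12}$$

For $t\ge0$, let

$$\psi(t)=\min_{w\ge0}\{\eta(1-w)^2+2wt\}=\eta-(\eta-t)_+^2/\eta.$$

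This function is concave, vanishes at $0$, takes values in $[0,\eta]$, and equals $\eta$ for $t\ge\eta$. Put

$$P(i)=\sum_{l=1}^m\psi(U_l(i)),\qquad Z(i)=P(i)+\sum_{j\le i}e_j.$$

Then $Z(i)=0$ for $i\le0$. We claim that

$$Z(i)\ge\min\{Z(i-1),\,Z(i-m-1)\}\qquad(1\le i\le n).\tag{13}$$

Fix the coordinates before $i$, and regard $w=u_i\ge0$ as a variable. The right side of (13) does not depend on $w$. Writing $U_l=U_l(i-1)$, we have $Z(i)=\sum_{j<i}e_j+\zeta(w)$, where

$$\zeta(w)=\eta(1-w)^2+w^2+2w(U_m-b)+\sum_{l=0}^{m-1}\psi(w+U_l).$$

Let $w_0=(\eta-U_{k-1})_+$. We distinguish three cases.

*Case 1: $w=0$.* Since $\psi(U_m)\le\eta$, we have $\zeta(0)\ge P(i-1)$. Hence $Z(i)\ge Z(i-1)$.

*Case 2: $w\ge w_0$.* Consider the block $B=\{i-m,\dots,i\}$, and put $M_B=\sum_{j\in B}u_j$. For $j\in B$,

$$U_m(j-1)=\sum_{l\in B,\ l<j}u_l+U_{i-j}(i-m-1).$$

For $j\in B$ with $j<i$, the definition of $\psi$ therefore gives

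$$e_j\ge\psi\big(U_{i-j}(i-m-1)\big)+u_j^2+2u_j\sum_{l\in B,\ l<j}u_l-2bu_j.$$

This also holds for $j\le0$, where both sides vanish. Summing these inequalities and adding $e_i$, we obtain

$$\sum_{j\in B}e_j\ge P(i-m-1)+\eta(1-w)^2+M_B^2-2bM_B.$$

Since $M_B^2-2bM_B\ge-b^2$, it follows that

$$Z(i)\ge Z(i-m-1)+\eta(1-w)^2+P(i)-b^2.\tag{14}$$

Because $w\ge w_0$, the $m-k+1$ terms $\psi(w+U_l)$ with $k-1\le l\le m-1$ all equal $\eta$. In setting (ii), this gives $P(i)\ge b^2$. In setting (i), we have $P(i)=\eta(m-1)+\psi(w)$. Moreover $\eta(1-w)^2+\psi(w)\ge\eta$, because $(1-w/\eta)_+\le|1-w|$ for $\eta\le1$. In either setting, (14) yields $Z(i)\ge Z(i-m-1)$.

*Case 3: $0<w<w_0$.* On $[0,w_0]$, each of the terms $\psi(w+U_l)$ with $l\le k-1$ has second derivative $-2/\eta$. The remaining $\psi$ terms are concave. Since $2(1+\eta)-2k/\eta\le0$, the function $\zeta$ is concave on $[0,w_0]$. Thus $\zeta(w)\ge\min\{\zeta(0),\zeta(w_0)\}$, and Cases 1 and 2 apply.

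This proves (13), so $Z(n)\ge0$ by induction. Since $P(n)\le\eta m$, equation (12) gives

$$2(\eta+b)M(u)-Q(u)\le\eta(n+m).$$

Optimizing over positive multiples of $u$ yields $(\eta+b)^2g(G_{n,m})\le\eta(n+m)$. The lemma follows because $(\eta+b)^2=\eta(\sqrt\eta+\sqrt{m_0})^2$. ∎

### 6.1. Proof of Theorem 1

For all $a$ and all $u\in\mathbb R^n$, the definition of $h_i$ gives

$$T(a)=\sum_i(1-u_i)h_i+\sum_Ea_{ij}(c_iu_i+c_ju_j).\tag{15}$$

If $T(a)=1$, the Cauchy–Schwarz inequality and (4) imply

$$\frac1{W(a)}\le\frac1\kappa\sum_i(1-u_i)^2+\sum_E\frac{(c_iu_i+c_ju_j)^2}{4c_ic_j}.\tag{16}$$

Let $u$ minimize $F$, and take $c_i=1/(u_i+\epsilon)$. Then $0\le c_iu_i\le1$, so the term for the edge $ij$ is at most $(u_i+\epsilon)(u_j+\epsilon)$. Letting $\epsilon\downarrow0$ proves $v^*(G)\ge1/\Phi(G)$.

For the converse, fix any $c$. Let $u$ and $a$ be given by (6) and (7) with $\kappa_0=\kappa$. The equation $\partial\Psi/\partial u_i=0$ reads

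$$h_i=\frac{1-(u_i)_+}{\kappa}.$$

Since $h_i\ge0$, we get $u_+\in[0,1]^n$ and $0\le h_i\le1/\kappa$. Substituting in (4),

$$W(a)=\frac1\kappa\sum_i\{1-(u_i)_+\}^2+\sum_E\frac{(c_iu_i+c_ju_j)_+^2}{4c_ic_j}.$$

Each edge term is at least $(u_i)_+(u_j)_+$. This is the inequality of arithmetic and geometric means when both coordinates are positive, and it is trivial otherwise. Hence $W(a)\ge F(u_+)\ge\Phi(G)$.

In (15), we have $(1-u_i)h_i\ge\kappa h_i^2$ and $a_{ij}(c_iu_i+c_ju_j)=4a_{ij}^2c_ic_j$. Altogether,

$$T(a)\ge W(a)\ge\Phi(G),\qquad 0\le h_i\le1/\kappa.\tag{17}$$

The estimator (7) is therefore well defined. At a constant mean it is unbiased, with variance $\sigma^4W(a)/T(a)^2\le\sigma^4/\Phi(G)$. ∎

### 6.2. Proof of Theorem 2

(a) If $\kappa\ge2$, Lemma 8 gives

$$\kappa F(u)\ge n-2M(u)+\frac{M(u)^2}{\alpha(G)}\ge n-\alpha(G).$$

Equality holds at the indicator of a maximum independent set. Now apply Theorem 1.

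(b) Write $W_2$ for $W$ with $\kappa$ replaced by $2$. By (17) and part (a), both applied with $\kappa=2$, the coefficients of $\widehat\sigma_N^2$ satisfy

$$T(a)\ge W_2(a)\ge\tau(G)/2,\qquad 0\le h_i\le1/2.\tag{18}$$

The claim follows from $W\le\max(1,\kappa/2)\,W_2$.

(c) Let $S$ be a maximum independent set. In (16), take $u=\mathbf 1_S$, with $c_i=1/R$ on $S$ and $c_i=1$ elsewhere. At most $\alpha(G)\Delta$ edges meet $S$, and each contributes $1/(4R)$. The other edges contribute zero.

(d) Let $\Delta$ be the degree. By Lemma 10, $v(G,\mathbf 1)=(\kappa+2/\Delta)/n$. The constant vector with entries $2/(2+\kappa\Delta)$ is an interior stationary point of $F$, and the value of $F$ there is

$$\frac{n\Delta}{2+\kappa\Delta}=\frac1{v(G,\mathbf 1)}.$$

This point minimizes the quadratic function $F$ exactly when the Hessian is positive semidefinite. The Hessian is $\theta I$ plus the adjacency matrix, so the condition is $\theta\ge\lambda$. ∎

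### 6.3. Proof of Corollary 3

Let $\omega(t)$ be the volume of a ball of radius $t$. For fixed $r$, the ratio $\alpha(G)/n$ converges as $N\to\infty$, by subadditivity over cubes. Call the limit $\bar\alpha_r$.

The balls of radius $r/2$ around the points of an independent set are disjoint. Conversely, take a packing whose centers are at least $r+\sqrt q+1$ apart, and round the centers to the lattice. This produces an independent set. Hence

$$\frac{\rho_q}{\omega((r+\sqrt q+1)/2)}\le\bar\alpha_r\le\frac{\rho_q}{\omega(r/2)},$$

so $\bar\alpha_r\sim2^q\rho_q/\omega(r)$ as $r\to\infty$.

By (9), the numerator in the corollary tends to $\kappa\bar\alpha_r/(1-\bar\alpha_r)$ as $N\to\infty$. By Lemma 10, the denominator tends to $2/\Delta_r$, where $\Delta_r\sim\omega(r)$ is the degree of an interior vertex. Dividing gives the result. ∎

### 6.4. Proof of Theorem 4

Deleting the edges across a cut shows that $\Phi(G_{n,m})$ is superadditive in $n$. Hence $\Phi(G_{n,m})/n$ has a positive limit, and $V_m$ exists. Lemma 10 gives $V_m\ge\kappa+1/m$.

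By Lemma 11, $\Lambda=\lim_n n/g(G_{n,m})$ exists and $2/V_m=\theta-\theta^2/\Lambda$. Rearranging,

$$K_m=\Lambda-1-\eta.\tag{19}$$

Suppose that $\eta>0$. Let $u$ consist of runs of $j$ ones separated by runs of $m$ zeros. Different runs of ones are not adjacent, and each contributes at most $j^2+\eta j$ to (11). Thus $\Lambda\le(j+m)(j+\eta)/j$ for every $j$, and so

$$K_m\le\overline K_m\le m+2\sqrt{m\eta}.\tag{20}$$

The last inequality comes from $j=\lceil\sqrt{m\eta}\,\rceil$.

(a) This is (9) with $\alpha(G_{n,m})=\lceil n/(m+1)\rceil$.

(b) Here $1<\theta\le\sqrt2$. Take the minimizer $u$ and its support $S$ from Lemma 11. On an induced path with three vertices, the vector $(1,-\sqrt2,1)$ gives $Q=4\theta-4\sqrt2\le0$. So $S$ contains no such path, and it is a disjoint union of mutually nonadjacent cliques.

Let these cliques have sizes $j_1,j_2,\dots$. They lie in disjoint intervals separated by at least $m$ indices, so $\sum_t(j_t+m)\le n+m$. A clique of size $j$ and total mass $\mu$ contributes at most

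$$2\theta\mu-\mu^2(1+\eta/j)\le\theta^2\frac{j}{j+\eta}$$

to $2\theta M(u)-Q(u)=\theta^2g(G_{n,m})$. Therefore

$$g(G_{n,m})\le(n+m)\max_j\frac{j}{(j+\eta)(j+m)}.$$

By (19), $K_m\ge\overline K_m$, which matches (20).

(c) Lemma 12 and (19) give $K_m\ge m_0-1+2\sqrt{m_0\eta}$. Together with (20), this proves the asymptotic statement, and also the first statement when $m\ge2$.

For $m=1$ and $\theta\le2$, put $u_0=u_{n+1}=0$. Then

$$Q(u)\ge\frac\theta2\sum_{i=0}^n(u_i+u_{i+1})^2\ge\frac{2\theta M(u)^2}{n+1}.$$

Hence $K_1\ge1+\eta\ge2\sqrt\eta$.

(d) Here $\eta=1$, and (c) gives the lower bound on $K_m$. For the upper bound, put $b=\sqrt m\ge1$ and

$$\mathcal S=\bigcup_{t=0}^\infty\,[\,t(b+m),\ t(b+m)+b\,].$$

Let $u_i$ be the length of $\mathcal S\cap[i-1,i]$. Each interval of $\mathcal S$ carries mass $b$.

Let $q_t$ be the fractional part of the right endpoint of the $t$th interval. The gap that follows has integer length $m$. It therefore produces two cells exactly $m$ apart, with masses $q_t$ and $1-q_t$. Such pairs are the only adjacent pairs that can carry mass from different intervals. They also contain all cells with mass strictly between $0$ and $1$, and no cell belongs to two of them.

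Each such pair adds $2q_t(1-q_t)$ to the second sum in (11). It subtracts the same amount from $\sum u_i^2=\sum u_i-\sum u_i(1-u_i)$. With $J=n/(b+m)$, we conclude that

$$M(u)=Jb+O(1),\qquad Q(u)\le J(b^2+b)+O(1).$$

Thus $\Lambda\le(b+m)(b+1)/b=(\sqrt m+1)^2$, and (19) gives the value of $K_m$.

Now fix a period $p$. After passing to a multiple, we may assume $p>2m$. Let $C$ be the graph on $\mathbb Z/p\mathbb Z$ that joins points at cyclic distance at most $m$.

Given weights of period $p$, take the coefficients of Theorem 1 on $C$ and repeat them periodically along $G_{n,m}$. Up to bounded terms, this multiplies both $T$ and $W$ by $n/p$. Hence

$$\limsup_n n\,v(G_{n,m},c)\le p/\Phi(C).$$

Repeating a minimizer of $F$ in the same way shows that $p/\Phi(C)\le V_m$. The left side is rational by Lemma 11. The right side is irrational when $m$ is not a square, so the inequality is strict.

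(e) Put $\bar u=1/(1+m\kappa)$, and write $u=\bar u\mathbf 1+w$. The gradient of $F$ at $\bar u\mathbf 1$ vanishes outside the $2m$ boundary indices. Therefore, uniformly on the cube,

$$F(u)=\frac{n}{\kappa+1/m}+\frac12Q(w)+O(1).$$

The matrix of $Q$ is Toeplitz with symbol $\theta+2\sum_{k=1}^m\cos kt$. If $\theta\ge\lambda_m$, it is positive semidefinite, and $V_m=\kappa+1/m$.

Otherwise the symbol is negative at some $t\in(0,\pi)$. Take $w_i=\epsilon\cos(ti)$ with a small fixed $\epsilon$. Then $Q(w)/n$ has a negative limit, so $V_m>\kappa+1/m$. ∎

### 6.5. Proof of Theorem 5

For the upper bound, split the indices into $\lceil n/(m+1)\rceil$ consecutive blocks of size at most $m+1$. Fit a line in each block by weighted least squares. Divide the total weighted residual sum of squares by its degrees of freedom $\nu$, where $\nu\ge n-2\lceil n/(m+1)\rceil$.

This estimator has the form (3). For linear $f$ it equals $\sigma^2\mathbf z'\Pi\mathbf z/\nu$, where $\Pi$ is an orthogonal projection of rank $\nu$. It is therefore unbiased. Since $\kappa\ge2$, its variance divided by $\sigma^4$ is

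$$\frac1{\nu^2}\Big(\kappa\sum_i\Pi_{ii}^2+2\sum_{i\ne j}\Pi_{ij}^2\Big)\le\frac\kappa\nu.$$

For the lower bound, unbiasedness for linear $f$ requires $\sum_Ea_{ij}(i-j)^2=0$. For any real $\xi$, we may thus replace $c_iu_i+c_ju_j$ in (15) and (16) by

$$c_iu_i+c_ju_j-\xi(i-j)^2.$$

Let $S=\{1,1+d,1+2d,\dots\}\cap[1,n]$. Take $u=\mathbf 1_S$ and $\xi=2\epsilon/d^2$, with $c_i=\epsilon$ on $S$ and $c_i=1$ elsewhere.

Since $2d>m$, every edge inside $S$ has lag $d$ and contributes zero to the modified (16). Every other edge contributes $O(\epsilon)$. Hence

$$1/v_{\rm lin}(c)\le(n-\lceil n/d\rceil)/\kappa+O(\epsilon),$$

and it remains to let $\epsilon\downarrow0$. ∎

### 6.6. Proof of Theorem 6

Define a positive semidefinite matrix $A$ by

$$\mathbf w'A\mathbf w=\frac1{T(a)}\sum_Ea_{ij}(\sqrt{c_i}\,w_i-\sqrt{c_j}\,w_j)^2,$$

and put $\mu_i=f_i/\sqrt{c_i}$. Then $\operatorname{tr}A=1$, and

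$$\widehat\sigma_N^2-\sigma^2=\sigma^2(\mathbf z'A\mathbf z-1)+2\sigma\boldsymbol\mu'A\mathbf z+\boldsymbol\mu'A\boldsymbol\mu.\tag{21}$$

The last term is the bias. It is a convex combination of the numbers $(f_i-f_j)^2/(c_i+c_j)$, so it lies in $[0,\beta]$.

We have $\mathbf w'A\mathbf w\le2\sum h_iw_i^2/T(a)$. By (18), the spectral norm of $A$ is therefore at most $2/\tau(G)$. Consequently,

$$\mathbb E(\boldsymbol\mu'A\mathbf z)^2=\|A\boldsymbol\mu\|^2\le2\beta/\tau(G).$$

Minkowski's inequality applied to (21) gives (10).

Since $\operatorname{tr}A=1$, we have $\sum A_{ii}^2\ge1/n$. Thus $s^2\ge\kappa/n$, and the Frobenius norm of $A$ is at least $n^{-1/2}$. Under the stated assumptions, Lemma 9 applies to the first term of (21), and the other two terms are $o_p(s)$. ∎

### 6.7. Proof of Proposition 7

The score $\dot\ell=(\|\mathbf z\|^2-n)/(2\sigma^2)$ lies in the span of the Hermite polynomials of degree two in $\mathbf z$. The orthogonal projection of $H_B$ on this span is a centered quadratic form in the differences within $B$. By polarization, such a form is a linear combination of centered squared differences.

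The projection of $H$ is therefore a centered statistic of the form (3), with some coefficients $a$. It follows that $\operatorname{cov}(H,\dot\ell)=T(a)$ and

$$\operatorname{var}(H)\ge\sigma^4W(a)\ge\sigma^4v(G,c)\,T(a)^2.\qquad∎$$
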